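# On the Accuracy of Multiclass Linear Machines under Constant Pairwise Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiclass support vector machine of Crammer and Singer keeps one prototype per class and predicts the class with the highest score. We ask how accurate its linear version can be when every two classes are separated by a wide margin. For every $\epsilon\in(0,1)$ and all sufficiently large $k$, we construct $k$ equally likely classes in the unit ball of dimension $O(\epsilon^{-1}\log k)$ whose pairwise margins depend only on $\epsilon$. The all-pairs classifier makes no errors on them, yet every machine with affine scores has accuracy at most $k^{-(1-\epsilon)/2}$. More generally, for fixed $t$, any $t$ classes can be separable with a margin of order $1/\sqrt t$ while the accuracy is at most $k^{-(1-\epsilon)/t}$. This order of the margin cannot be increased. The classes are independent random discs. For this model, with at most exponentially many classes, we determine the expected accuracy of the best machine up to a factor polynomial in the dimension.

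**Keywords:** Multiclass problems, SVM, Margins, Lower bounds, Random flats

## 1. Introduction

A classifier for $k$ classes can be assembled from binary classifiers, or it can be trained as a single object. The all-pairs method takes the first route and fits a hyperplane to every two classes. Crammer and Singer (2001) take the second. They learn a matrix with one row per class through a single quadratic program, which lets the classes interact and replaces $\binom k2$ hyperplanes with $k$ prototypes. Both methods rest on margins. It is therefore natural to hope that data with wide margins between all pairs of classes can be fitted reasonably well by $k$ prototypes.

In this paper we show that this hope fails, and that it fails on random instances. Each of our classes is uniform on the intersection of the unit ball of $\mathbb R^n$ with a random $d$-dimensional flat that passes within distance $\theta$ of the origin. For fixed $\theta\in(0,1)$ and $k\le e^{O(n)}$, we prove that the expected accuracy of the best machine with affine scores is

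$$\min\left\{1,\ \frac{k^{-1/n}}{\sqrt{1-\theta^2}}\right\}^{d}$$

up to a factor polynomial in $n$. The machine may be chosen with full knowledge of the flats, so the upper bound holds for every loss, regularizer, solver and sample size.

When $d$ is slightly below $n/2$, the flats stay a constant distance apart. Suitable parameters then give constant pairwise margins together with accuracy at most $k^{-(1-\epsilon)/2}$. When $d$ is slightly below $n/t$, the hard-margin program of Crammer and Singer has a solution of bounded norm on every $t$ classes, while the accuracy on all $k$ classes is at most $k^{-(1-\epsilon)/t}$. Here $t$ and $\epsilon$ are fixed and $k$ is large.

We describe the classes and bound their margins in Section 3. There we also note that a random flat is very unlikely to meet a *fixed* convex set of small volume in a large piece. The difficulty is that the decision regions are chosen after the flats. In Section 4 we show that, once some prototypes are fixed, all small regions that one more prototype can win are covered by only $n^{O(n)}$ small convex sets. Section 5 combines this covering with random sampling of the prototypes to prove the upper bound, and Section 6 gives a matching machine. We derive the statements about margins in Section 7 and conclude in Section 8.

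**Related work** The closest earlier work is that of Daniely, Sabato and Shalev-Shwartz (2012). They proved that the approximation error of all-pairs classifiers never exceeds that of the multiclass SVM, and that it can be strictly smaller once $k$ exceeds an absolute constant. Their statement involves neither a margin nor a rate in $k$. We know of no earlier example in which the accuracy tends to zero while the pairwise margins stay bounded below. Lower bounds on the number of prototypes needed to represent Boolean functions exactly are given by DiCicco, Podolskii and Reichman (2024). Random low-dimensional balls were used as a model of classes by Chung, Lee and Sompolinsky (2018), who studied their separation by one hyperplane.

Our proof borrows several tools. The estimate for a fixed convex set is an inequality of Schneider (1985). The covering argument follows the idea of economic cap coverings (Ewald, Larman and Rogers, 1970; Bárány and Larman, 1988). Those coverings enlarge volumes by a factor at least exponential in the dimension, so we prove a version that loses only a constant. The sampling step is in the style of Clarkson and Shor (1989), and the matching machine is a random spherical code (Shannon, 1959). The optimality of the order $1/\sqrt t$ is a standard application of Maurey's sampling argument (Pisier, 1981).

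## 2. Preliminaries

Let $\Omega$ be the closed unit ball of $\mathbb R^n$, $n\ge2$. A *problem* consists of $k\ge2$ equally likely classes with distributions $\mu_1,\dots,\mu_k$ on $\Omega$. A *machine* is a classifier

$$H(x)=\arg\max_{r} f_r(x),\qquad f_r(x)=M_r\cdot x+b_r ,$$

where ties are broken by an arbitrary fixed order of the classes. The classifiers of Crammer and Singer with the linear kernel are those with $b_r=0$. The accuracy of $H$ is $\frac1k\sum_r\mu_r\{H=r\}$, and $\mathrm{acc}^*$ denotes its supremum over all machines.

For $2\le t\le k$, a problem is *$(t,\gamma)$-separable* if the following holds. For every $t$ classes and every class $r$ among them, there is a unit vector $u$ with $u\cdot(x-x')\ge\gamma$ for all $x$ in the support of class $r$ and all $x'$ in the supports of the other $t-1$ classes. If $t=2$ and $\gamma>0$, there are hyperplanes for which the true class wins all of its $k-1$ comparisons. All-pairs voting then makes no errors.

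Let $\kappa_j$ be the volume of the unit ball of $\mathbb R^j$. For a set $K$ and a $d$-dimensional flat $E$ we write

$$|K|=\mathrm{vol}_n(K)/\kappa_n,\qquad |K|_E=\mathrm{vol}_d(K\cap E)/\kappa_d .$$

A *convex body* is a compact convex set with nonempty interior. We use four standard facts.

- **(F1)** A convex body $K$ with centroid $o$ satisfies $K-K\subseteq(n+1)(K-o)$.
- **(F2)** A convex body $K\subseteq\Omega$ contains a ball of radius $|K|/n$. Indeed, its volume is at most its inradius times its surface area, and its surface area is at most $n\kappa_n$.
- **(F3)** Any $m$ affine forms in $N$ variables take at most $(2m+1)^N$ sign vectors in $\{-,0,+\}^m$.
- **(F4)** A feasible finite system of linear equations and weak or strict inequalities in $N$ variables, with rational coefficients of at most $b$ bits, has a rational solution of bit size $\mathrm{poly}(N,b)$. The bound does not depend on the number of constraints (Schrijver, 1986, Chapter 10).

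For a convex body $K$ put $K^+=K+\frac{1}{n(n+1)}(K-K)$. This operation preserves inclusions, and (F1) gives

$$|K^+|\le(1+1/n)^n|K|\le e|K| . \tag{1}$$

## 3. Constructing classes with large margins

Fix $1\le d\le n-1$ and $\theta\in(0,1)$. A *random flat* is $E=z+L$, where $L$ is a uniformly random $d$-dimensional linear subspace and $z$ is uniform in the ball of radius $\theta$ in $L^\perp$. Draw $k$ independent random flats $E_r=z_r+L_r$, and let $\mu_r$ be uniform on the disc $E_r\cap\Omega$. We call this the *random disc problem*.

Each disc has radius at least $\sqrt{1-\theta^2}$, so for $K\subseteq\Omega$,

$$\mu_r(K)\le(1-\theta^2)^{-d/2}\,|K|_{E_r} . \tag{2}$$

A few flats leave many directions unused, and we separate the classes along those directions.

**Lemma 1** *Let $2\le t\le k$, suppose that $m=n-t(d+1)\ge1$, and put*

$$\gamma=\theta\sqrt{\frac{m}{en}}\;k^{-(t+1)/m}.$$

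*With probability at least $1-1/k$, for every $t$ classes and every $r$ among them there is a unit vector $u$ such that $u\cdot x\ge\gamma$ on $E_r$ and $u\cdot x=0$ on the other $t-1$ flats.*

**Proof** Fix the $t$ classes and $r$. Let $W$ be the linear span of $L_r$ and the other $t-1$ flats. Its dimension is less than $t(d+1)$. Condition on $L_r$ and the other flats, and choose an $m$-dimensional subspace $V\subseteq W^\perp\subseteq L_r^\perp$. Let $p$ be the projection of $z_r$ onto $V$. Then $u=p/\|p\|$ satisfies $u\cdot x=\|p\|$ on $E_r$ and $u\cdot x=0$ on the other flats.

Put $N=n-d$. The unit ball of $\mathbb R^N$ contains the product of an $m$-dimensional ball of radius $\sqrt{m/N}$ and an $(N-m)$-dimensional ball of radius $\sqrt{1-m/N}$. Hence $\kappa_m\kappa_{N-m}/\kappa_N\le(eN/m)^{m/2}$, and

$$\Pr\{\|p\|\le\gamma\}\le\frac{\kappa_m\gamma^m\,\kappa_{N-m}\theta^{N-m}}{\kappa_N\theta^N}\le\left(\frac\gamma\theta\sqrt{\frac{en}{m}}\right)^m=k^{-(t+1)} .$$

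There are at most $k^t$ choices of the classes and $r$. ■

We next bound the part of a random flat that lies in a fixed convex body. Let $dE$ be the motion-invariant measure on $d$-flats, given by the uniform probability measure on $L$ and Lebesgue measure on $z\in L^\perp$. Schneider (1985) proved that, among convex bodies of a given volume, balls maximize $\int\mathrm{vol}_d(K\cap E)^{n+1}\,dE$ (see also Dann, Paouris and Pivovarov, 2016). By scaling, this says that

$$\int|K|_E^{\,n+1}\,dE\le|K|^{d+1}\int|\Omega|_E^{\,n+1}\,dE .$$

The last integral is at most $\kappa_{n-d}$. Our random flat has density at most $1/(\kappa_{n-d}\theta^{n-d})$ with respect to $dE$. Markov's inequality therefore gives, for every convex body $K$ and every $\alpha>0$,

$$\Pr\{|K|_E\ge\alpha\}\le\theta^{-n}\,\frac{|K|^{d+1}}{\alpha^{n+1}} . \tag{3}$$

Because of the exponent $n+1$, a union bound over $n^{O(n)}$ bodies costs only a polynomial factor in $\alpha$. The next section supplies such a family of bodies.

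## 4. Covering the regions that a prototype can win

Let $\Phi$ be the maximum of $s$ affine functions, which we think of as the best score among $s$ prototypes. For another affine function $f$, define its *cap* and its *height* by

$$K_\Phi(f)=\{x\in\Omega: f(x)\ge\Phi(x)\},\qquad \mathrm{ht}_\Phi(f)=\max_\Omega\,(f-\Phi).$$

We omit $\Phi$ when it is clear. Since $f-\Phi$ is concave, caps are convex, and a cap of positive height is a convex body.

Raising $f$ by a small fraction of its height changes the volume of the cap very little. Let $\mathrm{ht}(f)>0$ be attained at $x_0$, and let $a\ge0$. If $x\in K(f+a\,\mathrm{ht}(f))$, then concavity gives $(x+ax_0)/(1+a)\in K(f)$. Therefore

$$|K(f+a\,\mathrm{ht}(f))|\le(1+a)^n|K(f)| . \tag{4}$$

The *core* of a convex body $K$ with centroid $o$ is $o+\frac12(K-o)$. Its normalized volume is $2^{-n}|K|$. By (F1), every point $x$ of the core satisfies

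$$x+\frac{K-K}{2(n+1)}\subseteq K . \tag{5}$$

We first cover caps that have similar heights and a common core point.

**Lemma 2** *Let $x\in\Omega$ and $h,w>0$. Let $\mathcal F$ be a finite set of affine functions such that every $f\in\mathcal F$ has $h\le\mathrm{ht}(f)\le2h$ and $|K(f)|\le w$, and has $x$ in the core of $K(f)$. Then there are at most $(73n^2)^{n+1}$ convex bodies $K$ with $|K|\le ew$ such that each $K(f)$, $f\in\mathcal F$, lies in one of them.*

**Proof** Take $f,g\in\mathcal F$ and put $u=g-f$. On $K(f)$ we have $u\le g-\Phi\le2h$. Both $f(x)$ and $g(x)$ lie in $[\Phi(x),\Phi(x)+2h]$, so $|u(x)|\le2h$. For $y,y'\in K(f)$, Eq. (5) gives

$$u(x)+\frac{u(y)-u(y')}{2(n+1)}\le2h .$$

Thus $u$ varies by at most $8(n+1)h$ on $K(f)$, and $|g-f|\le(8n+10)h$ there.

It follows that any $g,g'\in\mathcal F$ satisfy $|g-g'|\le(16n+20)h$ on all of $U=\bigcup_{f\in\mathcal F}K(f)$. The maximum of the absolute value over $U$ is a norm on the $(n+1)$-dimensional space of affine functions. Let $\mathcal N$ be a maximal $(h/n)$-separated subset of $\mathcal F$ in this norm. By comparing volumes of balls, the size of $\mathcal N$ is at most

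$$\bigl(1+2n(16n+20)\bigr)^{n+1}\le(73n^2)^{n+1}.$$

Each $f\in\mathcal F$ is within $h/n$ of some $g\in\mathcal N$ on $U$, so $K(f)\subseteq K(g+h/n)$. By Eq. (4), $|K(g+h/n)|\le ew$. ■

From here through Section 6 we fix a constant $R>0$. Constants hidden in $O(\cdot)$ in this section and in App. A depend only on $R$.

To apply Lemma 2 we must limit both the number of functions $\Phi$ and the range of the heights. Rounding the coefficients directly would not do, since the differences between prototypes may have very different scales. The next lemma replaces rounding. Its proof is given in App. A.

**Lemma 3** *Let $1\le s\le e^{Rn}$ and $v=2/(s+1)$. There is a list of $e^{O(sn^4)}$ functions $\Psi$, each a maximum of $s$ affine functions and each equipped with a set $\mathcal F(\Psi)$ of $e^{O(n^3)}$ affine functions, with the following properties.*

1. *Every $g\in\mathcal F(\Psi)$ has $v/e\le|K_\Psi(g)|\le ev$ and $2^{-B}\le\mathrm{ht}_\Psi(g)\le2^B$, where $B=e^{O(n)}$.*
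2. *For every maximum $\Phi$ of $s$ affine functions there is a $\Psi$ in the list such that each nonempty cap $K$ of $\Phi$ with $|K|\le v$ lies in $K_\Psi(g)^+$ for some $g\in\mathcal F(\Psi)$.*

We can now state the covering theorem.

**Theorem 4** *There is a constant $C_1=C_1(R)>0$ with the following property. Let $1\le s\le e^{Rn}$ and $v=2/(s+1)$. There are at most $e^{C_1sn^4}$ families, each consisting of at most $e^{C_1n}n^{2n}$ convex bodies $K$ with $|K|\le e^3v$. For every maximum $\Phi$ of $s$ affine functions, one of these families contains a superset of every nonempty cap of $\Phi$ of normalized volume at most $v$.*

**Proof** We build one family for each $\Psi$ of Lemma 3. The cores of the caps $K_\Psi(g)$, $g\in\mathcal F(\Psi)$, are $e^{O(n^3)}$ subsets of $\Omega$, each of normalized volume at least $2^{-n}v/e$. By a union bound, $O(n^32^n/v)=e^{O(n)}$ uniform random points meet all of them with positive probability. Fix such a set of points.

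Group the functions $g$ by one of these points lying in the core, and by the integer $\lfloor\log_2\mathrm{ht}_\Psi(g)\rfloor$. There are $e^{O(n)}$ groups. Apply Lemma 2 to each group with $w=ev$, and replace each resulting body $K$ by $K^+$. This yields $e^{O(n)}n^{2n}$ bodies, of normalized volume at most $e^3v$ by Eq. (1). Every $K_\Psi(g)^+$ lies in one of them, so part 2 of Lemma 3 completes the proof. ■

## 5. Bounding the accuracy of all machines

The families of Theorem 4 do not depend on the flats. We show that each family can fit only a few flats. We then show that an accurate machine would force some family to fit many. Put

$$\rho=\min\left\{1,\ \frac{k^{-1/n}}{\sqrt{1-\theta^2}}\right\}.$$

**Theorem 5** *Let $2\le k\le e^{Rn}$ and $1\le d\le n-1$. With probability at least $1-1/k$, the random disc problem satisfies*

$$\mathrm{acc}^*\le C\,n^6\rho^d,$$

*where $C$ depends only on $R$ and $\theta$.*

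**Proof** For $1\le s\le k$ put

$$v_s=\frac2{s+1},\qquad \alpha_s=A\,n^2v_s^{\,d/n},\qquad A=\frac{e^{C_1+R+4}}{\theta}.$$

Say that a family given by Theorem 4 for this $s$ *fits* a flat $E$ if $|K|_E\ge\alpha_s$ for some member $K$. By Eq. (3), a fixed family fits a random flat with probability at most

$$e^{C_1n}n^{2n}\,\theta^{-n}\,\frac{(e^3v_s)^{d+1}}{\alpha_s^{\,n+1}}\le\left(\frac{e^{C_1+3}}{\theta A}\right)^nv_s^{\,1-d/n}\le\frac{e^{-n}}k .$$

The flats are independent, so the family fits at least $m$ of them with probability at most $e^{-nm}$. Let $D=\lceil C_1+R+2\rceil$. The probability that, for some $s$, some family fits at least $Dsn^3$ flats is at most

$$\sum_{s\ge1}e^{(C_1-D)sn^4}\le2e^{-(R+2)n}\le\frac1k .$$

Assume from now on that this does not happen.

Take any machine $H$, with scores $f_r$, and put $a_r=|\{H=r\}\cap\Omega|_{E_r}$. Let $a_{(j)}$ be the $j$th largest of these numbers. We claim that

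$$a_{(j)}\le A\,n^2\left(\frac{6Dn^3}{j}\right)^{d/n}\qquad(1\le j\le k). \tag{6}$$

Since $a_{(j)}\le1$, we may assume that $s=\lfloor j/(3Dn^3)\rfloor\ge1$. We may also assume that $a_{(j)}>0$. Let $T$ be a set of $j$ classes with the largest values $a_r$. Their scores are distinct functions, because of two classes with identical scores one is never predicted.

Choose a uniformly random $s$-element subset $S\subset T$ and a uniformly random $r\in T\setminus S$, and put $\Phi_S=\max_{i\in S}f_i$. Given $S\cup\{r\}$, the class $r$ is uniform in this set. The regions where its $s+1$ scores are maximal cover $\Omega$ and overlap in volume zero. Hence

$$\mathbb E\,|K_{\Phi_S}(f_r)|=\frac1{s+1}.$$

By Markov's inequality, there is a choice of $S$ for which at least $(j-s)/2\ge Dsn^3$ classes $r\in T\setminus S$ have $|K_{\Phi_S}(f_r)|\le v_s$.

Take the family that Theorem 4 assigns to $\Phi_S$. For each of these classes, $\{H=r\}\cap\Omega$ lies in $K_{\Phi_S}(f_r)$, and hence in a member of the family. The family fits fewer than $Dsn^3$ flats, so one of these classes has $a_r<\alpha_s$. Thus $a_{(j)}<\alpha_s$. Since $v_s\le6Dn^3/j$, Eq. (6) follows.

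Finally, $\sum_{j\le k}j^{-d/n}\le k^{1-d/n}/(1-d/n)\le nk^{1-d/n}$. By Eqs. (2) and (6), the accuracy of $H$ is at most

$$6AD\,n^6\,k^{-d/n}(1-\theta^2)^{-d/2}.$$

It is also at most $1$, which proves the theorem. ■

## 6. Attaining the bound

We now show that Theorem 5 is tight up to the power of $n$. The matching machine has no biases, and each of its prototypes is computed from one class alone.

We use the following estimate. If $u$ is a uniformly random unit vector, $\|x\|\le1$ and $0<\tau<1$, then

$$\Pr\{u\cdot x\ge\tau\}\le\tfrac12(1-\tau^2)^{(n-1)/2}. \tag{7}$$

This holds because a spherical cap smaller than a hemisphere has no more area than the hemisphere built on its base.

**Theorem 6** *Let $2\le k\le e^{Rn}$ and $1\le d\le n-1$. There are constants $c,C'>0$, depending only on $R$ and $\theta$, such that the random disc problem satisfies*

$$c\,n^{-2}\rho^d\le\mathbb E\,\mathrm{acc}^*\le C'n^6\rho^d .$$

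*Moreover, for every $\theta'\in(0,\theta)$,*

$$\mathbb E\,\mathrm{acc}^*\ge1-(\theta'/\theta)^{n-d}-k(1-\theta'^2)^{(n-1)/2}. \tag{8}$$

**Proof** The upper bound follows from Theorem 5, since $1/k\le\rho^d$.

For Eq. (8) take $M_r=z_r/\|z_r\|$. These are independent uniform unit vectors, and $M_r\cdot x=\|z_r\|$ on $E_r$. We have $\|z_r\|<\theta'$ with probability $(\theta'/\theta)^{n-d}$. Otherwise a point of class $r$ can be misclassified only if another score reaches $\theta'$, and Eq. (7) applies.

For the remaining bound put $\sigma=k^{-1/(n-1)}$ and $\tau=\sqrt{1-\sigma^2}$. If $\|z_r\|\ge\tau$, take $M_r=z_r/\|z_r\|$. Otherwise draw a uniform unit vector $w_r\in L_r$ and take

$$M_r=\frac1\tau\Bigl(z_r+\sqrt{\tau^2-\|z_r\|^2}\;w_r\Bigr).$$

By rotation invariance, the $M_r$ are again independent uniform unit vectors. Condition on $E_r$, $M_r$ and a point $x$ of class $r$ with $M_r\cdot x\ge\tau$. By Eq. (7), $x$ is classified correctly with probability at least $1/2$.

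It remains to bound $\mu_r\{M_r\cdot x\ge\tau\}$ from below. It equals $1$ if $\|z_r\|\ge\tau$. Otherwise let $\ell=\sqrt{1-\|z_r\|^2}$ be the radius of the disc. The condition $M_r\cdot x\ge\tau$ reads $w_r\cdot x\ge\sqrt{\ell^2-\sigma^2}$. This part of the disc contains a cone with base radius $\sigma$ and height $\ell-\sqrt{\ell^2-\sigma^2}\ge\sigma^2/2$. Since $\kappa_d\le2\kappa_{d-1}$,

$$\mu_r\{M_r\cdot x\ge\tau\}\ge\frac{\sigma}{4d}\left(\frac\sigma\ell\right)^d .$$

We have $\sigma\ge e^{-2R}$ and $\sigma^d\ge e^{-R}k^{-d/n}$. With probability at least $1/n$ we also have $\|z_r\|\ge\theta(1-1/n)$, in which case

$$\ell^d\le(1-\theta^2+2/n)^{d/2}\le e^{1/(1-\theta^2)}(1-\theta^2)^{d/2}.$$

Multiplying these estimates gives the lower bound. ■

Theorem 6 locates a sharp threshold. Fix $\theta,\delta\in(0,1)$, let $d=\lfloor\delta n\rfloor$ and $k=\lfloor e^{Rn}\rfloor$, and put $R^*=-\frac12\ln(1-\theta^2)$. As $n\to\infty$,

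$$\mathbb E\,\mathrm{acc}^*\to1\quad\text{if }R<R^*,\qquad \mathbb E\,\mathrm{acc}^*=e^{-\delta(R-R^*)n+O(\log n)}\quad\text{if }R>R^*.$$

The value $R^*$ is the capacity of a Gaussian channel with signal power $\theta^2$ and noise power $1-\theta^2$. A machine therefore breaks down at the rate where classes with isotropic noise would become indistinguishable, and the flatness of the classes does not move this threshold. In contrast, for $\delta<1/2$, Lemma 1 gives constant pairwise margins at every fixed rate $R$.

## 7. Comparing margins with accuracy

We now choose the parameters and obtain the example described in the introduction.

**Theorem 7** *Let $t\ge2$ and $\epsilon\in(0,1)$, and put $\gamma=\epsilon^{3/2}/(21\sqrt t)$. For all $k\ge k_0(t,\epsilon)$ there is a problem with $k$ classes in dimension $n=\lceil(2t/\epsilon)\ln k\rceil$ with the following properties.*

1. *It is $(t,\gamma)$-separable. Moreover, for any $t$ classes there is a $t$-row matrix with $\sum_r\|M_r\|^2=t/\gamma^2$ such that $M_y\cdot x-M_r\cdot x\ge1$ for all distinct classes $y,r$ among them and all $x$ in class $y$.*
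2. *Every machine has accuracy at most $k^{-(1-\epsilon)/t}$.*

*A suitable random disc problem has both properties with probability at least $1-2/k$.*

**Proof** Put $\eta=\epsilon/2$, $d=\lfloor(1-\eta)n/t\rfloor-1$ and $\theta=\eta/\sqrt t$. In Lemma 1 we have $m\ge\eta n\ge t\ln k$, so the margin given there is at least

$$\theta\sqrt{\eta/e}\;e^{-3/2}=\frac{\eta^{3/2}}{e^2\sqrt t}\ge\gamma .$$

Dividing the unit vectors of that lemma by $\gamma$ gives the required matrix. This proves part 1.

For part 2 we apply Theorem 5 with $R=1$. Since $d\ge(1-\eta)n/t-2$, we have $k^{-d/n}\le e^2k^{-(1-\eta)/t}$. Since $\theta^2\le1/8$ and $d\le(\ln k)/\eta$, we have

$$(1-\theta^2)^{-d/2}\le e^{4\theta^2d/7}\le k^{4\eta/(7t)}.$$

Hence $\mathrm{acc}^*\le Ce^2n^6k^{-(1-11\eta/7)/t}$. As $11\eta/7<\epsilon$ and $n=O(\log k)$, part 2 holds for large $k$. ■

The inequalities in part 1 are the hard-margin constraints of Crammer and Singer (2001, Eq. 4), and the norm of the matrix does not depend on $k$. For fixed $\epsilon$, the margin in Theorem 7 is within a constant factor of the largest margin that permits any error at all.

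**Proposition 8** *If a problem is $(t,\gamma)$-separable with $\gamma>1/\sqrt{t-1}$, then some machine has accuracy $1$.*

**Proof** Let $x$ lie in the convex hull of the support of class $r$, and let $y$ lie in the convex hull of all the other supports. Write $y$ as a convex combination of support points, and sample $t-1$ of them independently with the corresponding weights. Their average $y'$ has $\mathbb E\|y-y'\|^2\le1/(t-1)$. The sampled points come from at most $t-1$ classes, so $\|x-y'\|\ge\gamma$. Therefore $\|x-y\|\ge\gamma-1/\sqrt{t-1}>0$.

The two hulls are thus disjoint and compact. So there is an affine function $f_r$ that is positive on class $r$ and negative on all other classes. These functions define the required machine. ■

Allowing a few prototypes per class does not remove the gap. Suppose that each class has $J$ affine scores and that ties follow a fixed order of the scores. Form $J$ machines, the $i$th of which keeps only the $i$th score of every class. A point that the large classifier labels correctly is labeled correctly by at least one of these machines. On the problem of Theorem 7, its accuracy is therefore at most $Jk^{-(1-\epsilon)/t}$.

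Changing the kernel can remove the gap. The quadratic scores $-\mathrm{dist}(x,E_r)^2$ classify that problem perfectly. Our comparison is between the direct method and the all-pairs method when both use the linear kernel.

## 8. Summary

We have shown that wide margins on every small group of classes do not guarantee useful accuracy for a linear machine with one prototype per class. On random discs with constant pairwise margins, all-pairs voting is perfect while every machine has accuracy at most $k^{-(1-\epsilon)/2}$. For random discs with at most exponentially many classes, we determined the best expected accuracy up to polynomial factors in the dimension.

The exponent $1/2$ arises because independent random flats are disjoint only when $d<n/2$. We do not know whether a structured family of classes with constant pairwise margins can force an exponent arbitrarily close to $1$.

## Appendix A. Proof of Lemma 3

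Let $q=9n^4s$ and $G=\Omega\cap\frac1q\mathbb Z^n$. Then $\log q=O(n)$, and $G$ has $e^{O(n^2)}$ points. We call $K\cap G$ the *trace* of $K$.

**A convex body is nearly determined by its trace.** We claim that every convex body $K\subseteq\Omega$ with $|K|\ge v/e$ satisfies

$$K\subseteq P^+,\qquad\text{where }P=\mathrm{conv}(K\cap G). \tag{9}$$

Since $v/e\ge1/(3s)$, (F2) gives a ball in $K$ of radius $1/(3sn)$. Let $o$ be its center, put $\zeta=1/(n(n+1))$, and let $K_1=o+(K-o)/(1+\zeta)$. By convexity, $K$ contains the ball of radius

$$\frac{\zeta}{1+\zeta}\cdot\frac1{3sn}\ge\frac1{9sn^3}\ge\frac{\sqrt n}{q}$$

around each point of $K_1$. Each point of $K_1$ therefore lies in a grid cube contained in $K$, and so $K_1\subseteq P$. In particular, $P$ is a convex body. Finally, $K\subseteq K_1+\zeta(K_1-K_1)\subseteq P^+$.

**There are few systems of traces.** A set $Y\subseteq G$ is the trace of a cap of $\Phi$ exactly when some affine $f$ satisfies

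$$f\ge\Phi\ \text{ on }Y,\qquad f<\Phi\ \text{ on }G\setminus Y. \tag{10}$$

An *affine dependence* is a nonzero vector $(\omega_x)_{x\in G}$ with $\sum\omega_x=0$ and $\sum\omega_xx=0$. It always has a negative entry. By Motzkin's transposition theorem (Schrijver, 1986, Chapter 7), Eq. (10) is infeasible if and only if some affine dependence satisfies

$$\omega\ge0\text{ on }Y,\qquad\omega\le0\text{ on }G\setminus Y,\qquad\sum_x\omega_x\Phi(x)\ge0.$$

Call a dependence of minimal support a *circuit*. Every dependence is a sum of circuits whose nonzero entries agree with it in sign. So the signs of $\sum_x\omega_x\Phi(x)$ over all circuits determine which sets are traces. A circuit has at most $n+2$ nonzero entries and is determined by its support up to scale. By Cramer's rule, it can be scaled to have integer entries of $\mathrm{poly}(n)$ bits.

Write $\Phi=\max_{i\le s}f_i$, and consider the following linear forms in the $s(n+1)$ coefficients of $f_1,\dots,f_s$:

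- $f_i(x)-f_j(x)$, for all $i,j$ and all $x\in G$;
- $\sum_x\omega_xf_{i(x)}(x)$, for every scaled circuit $\omega$ and every assignment of indices $i(x)$ to its support.

The signs of the first forms identify the maximal $f_i$ at every grid point. The signs of the second forms then determine the system of traces. There are $e^{O(n^3)}$ forms, so by (F3) they take $e^{O(sn^4)}$ sign vectors.

For each sign vector that occurs, use (F4) to choose coefficients of $\mathrm{poly}(s,n)$ bits that realize it. The resulting functions $\Psi$ form our list. Every $\Phi$ has the same traces as some $\Psi$ in the list.

**The heights are bounded.** Fix $\Psi$ and a nonempty trace $Y$ of $\Psi$. Adding a small positive constant to a solution of Eq. (10) makes all its inequalities strict. By (F4), there is therefore an affine function $g_Y$ with coefficients of $\mathrm{poly}(s,n)$ bits such that $g_Y>\Psi$ on $Y$ and $g_Y<\Psi$ on $G\setminus Y$.

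At a point of $Y$, the value of $g_Y-\Psi$ is a positive rational of $\mathrm{poly}(s,n)$ bits. Together with the bound on the coefficients, this gives $2^{-B}\le\mathrm{ht}_\Psi(g_Y)\le2^B$ with $B=\mathrm{poly}(s,n)=e^{O(n)}$.

Let $\mathcal F(\Psi)$ consist of those $g_Y$ with $v/e\le|K_\Psi(g_Y)|\le ev$. By (F3), applied to the $n+1$ coefficients of an affine function, $\Psi$ has $e^{O(n^3)}$ traces. This bounds the size of $\mathcal F(\Psi)$ and proves part 1.

**Every small cap is covered.** Given $\Phi$, take a $\Psi$ in the list with the same traces. Let $K_\Phi(f)$ be nonempty with $|K_\Phi(f)|\le v$. The function $a\mapsto|K_\Phi(f+a)|$ is nondecreasing on $[0,\infty)$ and eventually equals $1$. It is right-continuous because caps are defined by a weak inequality, and it is left-continuous at every $a>0$ by Eq. (4). Hence $K_\Phi(f)$ lies in a cap $K$ of $\Phi$ with $|K|=v$.

Put $Y=K\cap G$, $P=\mathrm{conv}\,Y$ and $K'=K_\Psi(g_Y)$. Then $K'$ also has trace $Y$, and $P\subseteq K\cap K'$. By Eqs. (9) and (1) applied to $K$,

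$$|K'|\ge|P|\ge v/e.$$

So Eq. (9) applies to $K'$ as well, and gives $|K'|\le e|P|\le ev$. Therefore $g_Y\in\mathcal F(\Psi)$, and

$$K_\Phi(f)\subseteq K\subseteq P^+\subseteq K_\Psi(g_Y)^+ .$$

This proves part 2. ■
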